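\documentclass[letterpaper, 9 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large \bf
A RANK ONE PROOF OF UNIQUENESS FOR RANDOM WEIGHT TEXTURE MODELS
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Textures can be synthesized by matching the Gram matrix of a one layer convolutional neural network (CNN) with random filters. Mongia, Kumar, Erraqabi and Bengio proved that, with a ReLU non-linearity and enough filters, this matrix determines a signal up to a circular shift with high probability, provided the shifts of the signal are linearly independent. For a signal of length $n$, their proof locates and aligns the responses of $n^2$ filters. We give a proof of a few lines that uses $n$ filters and no alignment. It rests on one observation: filters that respond at a single common position produce a rank one block of the Gram matrix, and this block forces the ReLU to act as the identity at some position of any matching signal. The same argument covers every signal with nonzero mean, including two dimensional color images.
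\\

Key Words - Texture Synthesis, Gram Matrix, ReLU, Random Filters
\end{abstract}

\section{Introduction}
Gatys et al.\ \cite{gatys} synthesize a texture by searching for an image whose CNN features have the same Gram matrices as those of a sample. Ustyuzhaninov et al.\ \cite{usty} found that one layer of random filters already works well. They also remarked that imposing too many constraints should leave only shifted copies of the sample. Mongia et al.\ \cite[Theorems 3 and 4]{mongia} proved such a statement for one dimensional signals and circular convolution. If the circulant matrix of the sample is invertible, then with probability tending to one as filters are added, its only exact matches are its circular shifts.

Their proof works through an $n^2\times n^2$ submatrix of the Gram matrix, block by block. How much of this matrix is really needed?

We show that a single $n\times n$ block is enough. Section II describes the model. Section III contains the whole proof, which uses no result of \cite{mongia}. Section IV is a supplement that carries the same argument over to images and to singular circulant matrices. Section V compares the proof with earlier work.

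\section{Preliminaries}
We use the model of \cite[Section IV]{mongia}. Signals and filters are vectors in $\R^n$. Write $x^{(m)}$ for the signal $x$ shifted circularly by $m-1$ places, and $C(x)$ for the circulant matrix with rows $x^{(1)},\dots,x^{(n)}$. The ReLU $\RR(t)=\max(t,0)$ acts on vectors entry by entry.

Filters $w_1,\dots,w_N$ produce the feature maps $\RR(C(x)w_j)$, whose Gram matrix is
\begin{equation}\label{gram}
G^x_{jl}=\sum_{m=1}^{n}\RR\big(\ip{w_j}{x^{(m)}}\big)\,\RR\big(\ip{w_l}{x^{(m)}}\big).
\end{equation}
Writing the convolution as $C(w_j)x$ only reorders this sum. The energy of a candidate $y$ is $\|G^x-G^y\|_F$, so the signals of zero energy are the solutions of $G^y=G^x$.

We will read (\ref{gram}) one position at a time. If $W$ is a matrix whose rows are some of the filters, then the block of $G^x$ indexed by those filters is
\begin{equation}\label{block}
\sum_{m=1}^{n}\RR\big(Wx^{(m)}\big)\,\RR\big(Wx^{(m)}\big)^{\top}.
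\end{equation}

\section{Unique Solutions from a Rank One Block}
As in \cite{mongia}, let $P_i(x)$ be the set of filters that respond to $x$ at position $i$ and nowhere else:
\[
P_i(x)=\{w:\ \ip{w}{x^{(i)}}>0,\ \ip{w}{x^{(m)}}\le 0\text{ for all }m\ne i\}.
\]
A \emph{random filter} is a uniform sample from the cube $[-1,1]^n$. Theorems 1 to 4 play the same roles as the theorems with those numbers in \cite{mongia}. The first two are immediate.

\begin{theorem}\label{volume}
If $C(x)$ is invertible, a random filter lies in $P_1(x)$ with some probability $p>0$.
\end{theorem}

\begin{proof}
The set $P_1(x)$ contains the preimage of an open orthant under $C(x)$. This preimage is a nonempty open cone, so it meets $(-1,1)^n$ in a nonempty open set.
\end{proof}

\begin{theorem}\label{shift}
If $c>0$ and $y$ is a circular shift of $cx$, then $G^y=c^2G^x$.
\end{theorem}

\begin{proof}
A shift permutes the terms of (\ref{gram}), and $\RR(ct)=c\RR(t)$.
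\end{proof}

\begin{theorem}\label{unique}
Suppose that, for some $i$, the filters include $n$ linearly independent vectors of $P_i(x)$. Then $G^y=G^x$ if and only if $y$ is a circular shift of $x$.
\end{theorem}

\begin{proof}
Shifts are solutions by Theorem \ref{shift}. Conversely, suppose $G^y=G^x$. Let $W$ be the invertible matrix with these $n$ filters as rows, and put
\[
a=Wx^{(i)},\qquad u_m=\RR\big(Wy^{(m)}\big).
\]
By the definition of $P_i(x)$, all entries of $a$ are positive and $\RR(Wx^{(m)})=0$ for $m\neq i$. Equating the blocks (\ref{block}) for $y$ and $x$ therefore gives
\begin{equation}\label{rankone}
\sum_{m=1}^{n}u_mu_m^{\top}=aa^{\top}.
\end{equation}
For every $z\perp a$ this yields $\sum_m\ip{z}{u_m}^2=0$, so each $u_m$ is a multiple of $a$. The $u_m$ are nonnegative and not all zero, so $u_m=ca$ for some $m$ and some $c>0$.

Every entry of this $u_m$ is positive, so the ReLU has clipped nothing:
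\[
Wy^{(m)}=u_m=cWx^{(i)}.
\]
Cancelling $W$ gives $y^{(m)}=cx^{(i)}$. Theorem \ref{shift} now shows that $G^x=G^y=c^2G^x$. Since $G^x\ne0$, we have $c=1$.
\end{proof}

The hypothesis of \cite[Theorem 3]{mongia} asks for $n$ linearly independent filters in \emph{every} $P_i(x)$, so that result is a special case. The main theorem follows. In \cite{mongia} it is stated with $N=nk$ and $k\to\infty$.

\begin{theorem}\label{main}
Let $C(x)$ be invertible and draw $N$ independent random filters. With probability tending to one as $N\to\infty$, the solutions $y\in\R^n$ of $G^y=G^x$ are exactly the circular shifts of $x$.
\end{theorem}

\begin{proof}
Almost surely any $n$ of the filters are linearly independent, because a proper subspace has volume zero. So Theorem \ref{unique} applies once $n$ filters fall in $P_1(x)$. The number that do is binomial with parameters $N$ and $p$, where $p>0$ by Theorem \ref{volume}. By the law of large numbers, it is at least $n$ with probability tending to one.
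\end{proof}

\section{Images and Singular Circulant Matrices}
The argument never used the cyclic order of the positions, or the fact that there are exactly $n$ of them. Let $\Gamma$ be any group of permutations of the $n$ coordinates, and define $G^x$ by summing in (\ref{gram}) over the vectors $gx$, $g\in\Gamma$, in place of the $x^{(m)}$. For example, $x$ may be a color image with $n$ entries in total, and $\Gamma$ its group of two dimensional circular translations.

\begin{theorem}\label{images}
Suppose the entries of $x$ have sum $s\neq0$, and draw $N$ independent random filters. With probability tending to one as $N\to\infty$, the solutions of $G^y=G^x$ are exactly the vectors $gx$ with $g\in\Gamma$.
\end{theorem}

\begin{proof}
Consider the open cone
\[
P=\{w:\ \ip{w}{x}>0,\ \ip{w}{gx}<0\text{ whenever }gx\ne x\}.
\]
Since $\|gx\|=\|x\|$, we have $\ip{x}{gx}<\|x\|^2$ whenever $gx\neq x$. Choose $t<\|x\|^2$ larger than all of these finitely many inner products. Put $w=x-(t/s)\mathbf{1}$, where $\mathbf 1$ is the vector of ones. Then $\ip{w}{gx}=\ip{x}{gx}-t$ for every $g$, so $w\in P$ and $P$ is nonempty.

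As in Theorems \ref{volume} and \ref{main}, with probability tending to one some $n$ filters in $P$ form the rows of an invertible matrix $W$. Their block of $G^x$ is $r\,aa^\top$, where $a=Wx$ has positive entries and $r\ge1$ counts the $g$ that fix $x$. Theorem \ref{shift} holds for $\Gamma$ with the same proof, and a factor $r$ on the right of (\ref{rankone}) changes no later step in the proof of Theorem \ref{unique}. Thus $G^y=G^x$ if and only if $gy=x$ for some $g\in\Gamma$.
\end{proof}

Since $C(x)\mathbf 1=s\mathbf 1$, invertibility of $C(x)$ implies $s\ne0$. The weaker condition $s\ne 0$ holds for every nonzero image with nonnegative pixel values, including periodic patterns.

\section{Connections to Previous Work}
Theorem \ref{main} is due to Mongia et al.\ \cite{mongia}, and theirs is the only earlier proof we know. From it we take the sets $P_i(x)$, their positive volume, shift invariance, and the plan of waiting for linearly independent filters in these sets and then solving a linear system.

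The difference lies in how that system is reached. Mongia et al.\ arrange $n^2$ filters into $n$ families, each with one member in every $P_i(x)$. They count supports within the diagonal blocks to show that each of these filters responds to $y$ at just one position. They then use the off-diagonal blocks to align those positions across families, and Chernoff bounds to fill all $n$ sets. Equation (\ref{rankone}) replaces the families, the support count and the alignment, and it leaves only one set to fill.

The two principles behind our proof of Theorem \ref{unique} are familiar. One is the standard fact that a rank one matrix $aa^\top$ spans an extreme ray of the positive semidefinite cone. The other is that a ReLU layer can be undone where its active filters span the space, which underlies the injectivity criterion of Puthawala et al.\ \cite{puth}. The filter in Theorem \ref{images} is the classical matched filter, with its threshold absorbed into a constant offset.

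Among related results, Cahill et al.\ \cite{cahill}, building on Dym and Gortler \cite{dym}, show that the maximal responses of $2n$ generic filters separate the orbits of any finite group of orthogonal maps of $\R^n$. That result concerns a different statistic from the Gram matrix. Brochard et al.\ \cite{broch} observe experimentally that rectified covariance models memorize parts of the sample when they use too many statistics.

\section{Discussion}
Uniqueness in the one layer ReLU model is already visible in one rank one block of the Gram matrix. Working with that block shortens the proof, reduces the number of special filters from $n^2$ to $n$, and extends the result to images with nonzero mean.

Several limitations of the original theorem remain. The filters are as large as the signal. The probability $p$ depends on $x$ and may be very small, so we claim no practical bound on the number of random filters. Finally, the result describes only the exact zeros of the energy for one layer, and does not address local minima or deeper networks.

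\end{document}
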